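# A Short Analysis of Linear Regression with Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—In linear regression, pairwise comparisons reveal the direction of the weight vector, so direct labels are needed only for its length. Xu, Balakrishnan, Singh and Dubrawski turned this observation into an algorithm whose label complexity does not depend on the dimension. Their analysis imports a substantial theorem on active learning of halfspaces with agnostic noise. We give a short proof of their error bound, for the same algorithm, that includes the active learning step. Apart from elementary inequalities, it uses only the Vapnik–Chervonenkis inequality and standard bounds on log-concave densities in dimension at most three. The main simplification is a convexity argument showing that the error inside the sampling band already controls the angle to the target. The resulting bound also has fewer logarithmic factors.**

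***Index Terms*—active learning, localization, pairwise comparisons, regression**

## I. Introduction

Deciding which of two samples has the larger response is often cheaper than measuring either response. Xu, Balakrishnan, Singh and Dubrawski [14] quantified the value of such feedback for linear regression in $\mathbb{R}^d$. Their algorithm learns a direction from $m$ comparisons by minimizing a hinge loss in shrinking bands, and then fits a scale to $n$ labels. Their main theorem concerns isotropic log-concave features and comparisons that are wrong with probability at most $\nu$. For $n$ above a constant, it bounds the mean squared error (MSE) by

$$\widetilde O\left(\frac1n+\log^2 n\,\exp\left(-\frac{Cm}{d\log^3(nd)}\right)+\nu^2\right). \tag{1}$$

Here $\widetilde O$ hides $\log\log$ factors, the label variance and the norm of the weights.

Most of the difficulty of (1) lies in a theorem of Awasthi, Balcan and Long [1], sharpened in [16], which [14] uses as a black box. We prove (1) without it or any other guarantee for active learning. The proof is shorter for three reasons.

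- **Nothing outside the band is estimated.** The usual analysis bounds the errors inside and outside the band, adds them, and converts the sum to an angle. We observe that, near the origin, the whole disagreement region of two feasible vectors lies inside the band. This gives the angle directly.
- **One lemma covers every round.** It needs no acute-angle hypothesis, so there is no warm start. It needs concentration of the hinge loss only at the true direction, so there is no uniform bound for an unbounded loss and no bound on the norms of the samples.
- **The label stage is a moment computation.** Leaving one sample out of a denominator replaces the truncations, tail bounds and conditioning in [14].

## II. Related work

The algorithm we analyze is that of [14]; see also the journal treatment [15]. Its comparison stage is the localized hinge loss minimization of [1], which builds on margin-based active learning [2], [4]. Its query complexity was reduced to nearly linear in $d$ in [16], using Rademacher complexity. The most streamlined account of localization that we know is by Balcan and Haghtalab [3]. Both [1] and [3] rely on a theorem of Balcan and Long [4, Theorem 4] that little disagreement lies outside the band. Our argument removes the need for that theorem.

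We keep several earlier ideas. Comparing the minimizer with the true direction, and treating wrong answers by Cauchy–Schwarz, come from [1]. We know the device of passing to the empirical 0–1 loss before applying uniform convergence from work on the uniform distribution [7]. Bounding the mass of a wedge through the density near the origin is standard [4]. Geometrically shrinking steps are used to adapt to unknown noise in [13]. Leave-one-out arguments and negative moments are familiar in random-design regression [10].

Gradient methods give another route to learning halfspaces, and they also relate quantities near the decision boundary to the angle [6], [11], [17]. These results concern different algorithms. Non-convex SGD [6] uses a number of labels polynomial in the inverse accuracy. The localized Perceptron [11] is label-efficient under agnostic noise, but needs a regret analysis, an online-to-batch conversion and a separate initialization procedure.

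## III. Problem Statement

We use the model of [14]. The feature vector $X\in\mathbb{R}^d$ has a log-concave density, mean zero and covariance $I_d$. Unlabeled samples are free. The unknown weight vector is $w^*\neq0$, and $v^*=w^*/\|w^*\|$. Norms are Euclidean, and $B(v,r)$ is the closed ball with center $v$ and radius $r$.

A label query at $X$ returns $Y=w^*\cdot X+\varepsilon$. Given the features, the errors $\varepsilon$ are independent, with mean zero and variance at most $\sigma^2$.

A comparison query on two independent samples $X,X'$ returns $Z\in\{-1,+1\}$. Write $D=X-X'$. The triples $(X,X',Z)$ are i.i.d., and $Z$ is seen only when it is queried. We call an answer *wrong* if $Z\ne\operatorname{sign}(v^*\cdot D)$, and assume only that $\Pr(\text{wrong})\le\nu$.

An estimator $\widehat w$ may use $n$ labels and $m$ comparisons. By isotropy, its MSE at a fresh sample is

$$\mathbb{E}\big[((\widehat w-w^*)\cdot X)^2\big]=\mathbb{E}\|\widehat w-w^*\|^2. \tag{2}$$

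## IV. Algorithm & Analysis

Algorithms 1 and 2 restate the method of [14], with rounds numbered from one. For a set $W$ of answered comparisons, the hinge loss is

$$l_\tau(u,W)=\sum_{(D_i,Z_i)\in W}\max\Big(0,\,1-\frac{Z_i\,u\cdot D_i}{\tau}\Big).$$

---

**Algorithm 1** Regression from comparisons and labels [14]

1. Obtain a unit vector $\widehat v$ from Algorithm 2.
2. Query the labels $Y_1,\dots,Y_n$ of fresh samples $X_1,\dots,X_n$.
3. Set $\widehat r=\sum_i(\widehat v\cdot X_i)Y_i\big/\sum_i(\widehat v\cdot X_i)^2$.

**Output:** $\widehat w=\widehat r\,\widehat v$.

---

**Algorithm 2** Localized hinge loss minimization [1], [14]

Start from $v_0=0$. For $k=1,\dots,K=\lfloor m/M\rfloor$:

1. Draw fresh pairs until $M$ of them satisfy $|v_{k-1}\cdot D|\le b_k$. Query these to form $W$.
2. Choose $u_k\in B(v_{k-1},r_k)\cap B(0,1)$ whose loss $l_{\tau_k}(u_k,W)$ is within $\kappa/8$ of the minimum over that set.
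3. Set $v_k=u_k/\|u_k\|$.

**Output:** $\widehat v=v_K$.

---

Since $v_0=0$, the first round queries unfiltered pairs, as in [14]. If $u_k=0$, let $v_k$ be any unit vector, and do the same for $\widehat v$ if $K=0$. Line 1 fixes the number of pairs *queried*, as in [1] and in the definition of the loss in [14]. The pseudocode of [14] fixes the number of pairs *drawn*. Appendix B proves the theorem under that convention as well.

**Theorem 1.** *There are universal constants $\alpha,c,C_0,C>0$ such that the following holds. Run Algorithm 1 with*

$$r_k=b_k=2^{1-k},\quad \tau_k=\alpha r_k,\quad M=\lceil C_0(d+\log n)\rceil,\quad 0\le\kappa\le\alpha M.$$

*Then for all $d\ge1$, $n\ge4$, $m\ge0$ and $\nu\in[0,1]$, the MSE is at most*

$$C\left[\frac{\sigma^2}{n}+\|w^*\|^2\left(\frac1n+\exp\Big(-\frac{cm}{d+\log n}\Big)+\nu^2\right)\right]. \tag{3}$$

**Remarks.** (1) For $n\ge4$ we have $\log n\ge1$ and $d+\log n\le2d\log^3(nd)$. Hence Theorem 1 implies the bound in equation (1), which is Theorem 1 of [14].

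(2) The parameters do not depend on $\nu$, $\sigma$ or $\|w^*\|$.

(3) Treat $\sigma$ and $\|w^*\|$ as constants. Then an MSE of $O(\gamma+\nu^2)$ costs $O(1/\gamma+d\log(1/\gamma))$ queries in total.

We outline the argument here and give the complete proof in Appendix A.

*Proof Sketch.* Suppose the current vector $v$ is within $r$ of $v^*$, and $\nu\le\alpha^4r$. The band $|v\cdot D|\le r$ has mass of order $r$. A Chernoff bound shows that $v^*$ has average hinge loss $O(\alpha)$ on the queried pairs. The minimizer $u$ therefore misclassifies an $O(\alpha)$ fraction of them. By the VC inequality, $u$ and $v^*$ disagree on a part of the band of mass $O(\alpha r)$.

If $u$ and $v^*$ disagree at $x$, then some $p$ on the segment between them has $p\cdot x=0$. Since $p\in B(v,r)$,

$$|v\cdot x|=|(v-p)\cdot x|\le r\|x\|.$$

So in the span of $v,u,v^*$, the band contains the entire disagreement wedge near the origin. That piece has mass at least a constant times the angle between $u$ and $v^*$. The angle is thus $O(\alpha r)$, which is at most $r/2$ for small $\alpha$.

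If halving ever fails, the remaining steps are too short to lose more than a constant factor. A second-moment calculation then handles $\widehat r$. □

## V. Discussion and Conclusion

The guarantee of [14] follows from one halving lemma and one computation for scalar least squares. Log-concavity enters only through bounds on the densities of projections of $X$ and $D$ to at most three dimensions. The proof therefore applies to any isotropic distribution that satisfies such bounds. We have not revisited the lower bounds or experiments of [14].

The term $\log n$ in the exponent of (3) pays for a failure probability of $O(1/n)$ in each round. When $\log n=O(d)$, the exponent is of order $m/d$. Our argument does not decide whether this term can be removed for larger $n$.

## APPENDIX

### A. Proof of Theorem 1

We use two standard facts.

**Fact 1** (lower bound: [9, Theorem 5.14]; upper bound: [8]). *There is a universal $a\in(0,1/2]$ such that every log-concave density $f$ on $\mathbb{R}^j$, $1\le j\le3$, with mean zero and covariance $I_j$ or $2I_j$ satisfies*

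$$a\,\mathbf 1\{\|x\|\le a\}\le f(x)\le a^{-1}e^{-a\|x\|}.$$

The case $2I_j$ follows from the isotropic case by scaling. Convolutions and marginals preserve log-concavity [9], so Fact 1 applies to the projections of $X$ and $D$ on any subspace of dimension at most three.

**Fact 2** (VC inequality [12]; see [5, Chapters 12–13]). *Take $M\ge d$ i.i.d. vectors from any distribution on $\mathbb{R}^d$, and let $\alpha>0$. Except with probability $8(eM/d)^de^{-\alpha^2M/32}$, every set $\{y:u\cdot y\le0\}$, $u\in\mathbb{R}^d$, has empirical frequency within $\alpha$ of its probability.*

Our first lemma shows that a round halves the error.

**Lemma 1.** *There are universal constants $\alpha\in(0,1)$ and $C_1$ with the following property. Condition on the rounds before round $k$, and suppose that*

$$\|v_{k-1}-v^*\|\le r_k,\qquad \nu\le\alpha^4r_k,\qquad M\ge C_1d.$$

*Then $\|v_k-v^*\|\le r_k/2$, except with probability $\delta=2e^{-\alpha^2M/64}$.*

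*Proof.* In this proof the constants in $O(\cdot)$ depend only on $a$, and never on $\alpha$. Write $v=v_{k-1}$, $r=r_k$, $u=u_k$ and $g=(v^*-v)/r$, so that $\|g\|\le1$. Let $S$ be the event $|v\cdot D|\le r$. The queried data are i.i.d. from the law $Q$ of $(D,Z)$ given $S$. Fact 1 yields

$$2a^2r\le\Pr(S)\le\mathbb{E}\big[e^{a|g\cdot D|/2}\mathbf 1_S\big]\le 8r/a^2. \tag{4}$$

Indeed, for unit $v$, the lower bound holds because $v\cdot D$ has density at least $a$ on $[-ar,ar]$. For the upper bound, project on the span of $v$ and $g$, with $v$ as the first axis. The expectation is at most $\int_{-r}^r\int_{\mathbb R}a^{-1}e^{-a|t|/2}\,dt\,ds=8r/a^2$, or at most $2r/a$ if the span is a line. For $v=0$ we have $r=\Pr(S)=1$, and the inner integral alone gives the upper bound.

*Step 1: the true direction has small loss.* Let $h=\max(0,1-Z\,v^*\cdot D/(\alpha r))$. If the answer is right, then $h\le\mathbf 1\{|v^*\cdot D|\le\alpha r\}$. By Fact 1 and (4),

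$$Q(|v^*\cdot D|\le\alpha r)=O(\alpha),\qquad Q(\text{wrong})\le\nu/\Pr(S)=O(\alpha^4).$$

On $S$ we have $|v^*\cdot D|\le r(1+|g\cdot D|)$, so $\alpha h\le2+|g\cdot D|$ for either answer. With $\lambda=a\alpha/4$, (4) therefore gives $\mathbb{E}_Qe^{2\lambda h}=O(1)$. Applying Cauchy–Schwarz to the wrong answers,

$$\mathbb{E}_Qe^{\lambda h}\le1+(e^\lambda-1)\,Q(|v^*\cdot D|\le\alpha r)+\sqrt{Q(\text{wrong})\,\mathbb{E}_Qe^{2\lambda h}}\le e^{A\alpha^2},$$

where $A=O(1)$. By independence and Markov's inequality, except with probability $e^{-\alpha^2M}$,

$$l_{\alpha r}(v^*,W)\le(A+1)\alpha^2M/\lambda=O(\alpha M).$$

*Step 2: there is little disagreement in the band.* Each misclassified pair has hinge loss at least one, and $v^*$ is feasible. Hence

$$\#\{i:Z_i\,u\cdot D_i\le0\}\le l_{\alpha r}(u,W)\le l_{\alpha r}(v^*,W)+\kappa/8=O(\alpha M).$$

Apply Fact 2 to the vectors $Z_iD_i$. If $C_1$ is large enough in terms of $\alpha$, its exceptional probability is at most $e^{-\alpha^2M/64}$. Fix a sample outside the two exceptional events, and let $(D,Z)$ be a fresh draw. Then $Q(Z\,u\cdot D\le0)=O(\alpha)$, which for small $\alpha$ forces $u\ne0$. When $u\cdot D$ and $v^*\cdot D$ have opposite signs, either $Z$ is wrong or $Z\,u\cdot D<0$. Thus

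$$\Pr\big(S,\ (u\cdot D)(v^*\cdot D)<0\big)\le\nu+O(\alpha)\Pr(S)=O(\alpha r). \tag{5}$$

*Step 3: disagreement in the band controls the angle.* Let $\theta\in[0,\pi]$ be the angle between $u$ and $v^*$. Let $V$ be the span of $v,u,v^*$, and set

$$H=\{x\in V:\ \|x\|\le a,\ (u\cdot x)(v^*\cdot x)<0\}.$$

For each $x\in H$, some $p$ on the segment from $u$ to $v^*$ satisfies $p\cdot x=0$. Both endpoints lie in $B(v,r)$, so $|v\cdot x|=|(v-p)\cdot x|\le r$. The event in (5) therefore occurs whenever the projection of $D$ on $V$ falls in $H$.

The set $H$ fills a fraction $\theta/\pi$ of the ball of radius $a$ in $V$. That ball has volume at least $a^3$, and the projected density is at least $a$ on it. So (5) gives $a^4\theta/\pi=O(\alpha r)$. For a small enough universal $\alpha$, we conclude that $\|v_k-v^*\|\le\theta\le r/2$. □

The second lemma treats the labels.

**Lemma 2.** *For $n\ge4$ and a fixed unit vector $\widehat v$, lines 2–3 of Algorithm 1 give*

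$$\mathbb{E}\|\widehat w-w^*\|^2=O\big(\sigma^2/n+\|w^*\|^2\|\widehat v-v^*\|^2\big).$$

*Proof.* Write $w^*=\rho\widehat v+w_\perp$ with $w_\perp$ orthogonal to $\widehat v$. Then

$$\|\widehat w-w^*\|^2=\|w_\perp\|^2+(\widehat r-\rho)^2.$$

Also $\|w_\perp\|\le\|w^*\|\,\|\widehat v-v^*\|$, because $\rho\widehat v$ is the multiple of $\widehat v$ closest to $w^*$.

Put $T_i=\widehat v\cdot X_i$, $R_i=w_\perp\cdot X_i$ and $G=\sum_iT_i^2$, so that $\widehat r-\rho=\sum_iT_i(R_i+\varepsilon_i)/G$. Average over the label noise and apply Cauchy–Schwarz to $\sum_iT_iR_i$. Since $G-T_i^2$ is independent of $R_i$,

$$\begin{aligned}
\mathbb{E}(\widehat r-\rho)^2&\le\mathbb{E}\,\frac{\sum_iR_i^2+\sigma^2}{G}\le\sum_{i=1}^n\mathbb{E}\,\frac{R_i^2+\sigma^2/n}{G-T_i^2}\\
&=\big(n\|w_\perp\|^2+\sigma^2\big)\,\mathbb{E}\,\frac1{T_1^2+\dots+T_{n-1}^2}.
\end{aligned}$$

It remains to show that the last expectation is $O(1/n)$. Its denominator contains $q=\lfloor(n-1)/3\rfloor\ge n/6$ disjoint triples. By the inequality between the arithmetic and harmonic means, the expectation is at most $q^{-1}\mathbb{E}(T_1^2+T_2^2+T_3^2)^{-1}$. By Fact 1, $(T_1,T_2,T_3)$ has density at most $a^{-3}$, so

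$$\mathbb{E}\,\frac1{T_1^2+T_2^2+T_3^2}\le1+a^{-3}\int_{t\in\mathbb{R}^3,\ \|t\|\le1}\frac{dt}{\|t\|^2}=1+\frac{4\pi}{a^3}.\qquad\square$$

*Proof of Theorem 1.* Take $C_0=\max(C_1,64/\alpha^2)$, so that $\delta\le2/n$. Every round satisfies $\|v_k-v_{k-1}\|\le2r_k$. This is clear for $k=1$. For $k\ge2$ it follows from $\|v_k-u_k\|=1-\|u_k\|\le\|u_k-v_{k-1}\|\le r_k$.

Let $F$ be the first $k\le K$ with $\|v_k-v^*\|>r_k/2$, and set $F=K+1$ if there is none. Then $\|v_{F-1}-v^*\|\le r_F$, including when $F=1$. Consequently

$$\|\widehat v-v^*\|\le r_F+\sum_{k\ge F}2r_k=5r_F, \tag{6}$$

a bound that is trivial if $K=0$. For each $k\le K$ with $r_k\ge\nu/\alpha^4$, the hypotheses of Lemma 1 hold on the event $F\ge k$, so $\Pr(F=k)\le\delta$. For any other value of $F$, either $r_F=2^{-K}$ or $r_F<\nu/\alpha^4$. Therefore

$$\mathbb{E}\|\widehat v-v^*\|^2\le25\Big(4^{-K}+\frac{\nu^2}{\alpha^8}+\delta\sum_{k\ge1}r_k^2\Big)=O\Big(e^{-m/M}+\nu^2+\frac1n\Big). \tag{7}$$

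The labeled samples are independent of $\widehat v$. Applying Lemma 2 conditionally on $\widehat v$, and then (2) and (7), gives (3). □

### B. Drawing a fixed number of pairs in each round

Suppose that round $k$ draws $\lceil M/(a^2r_k)\rceil$ pairs and queries those in the band, and that rounds continue until the budget runs out. We show that (3) still holds, with different universal constants.

Given the past, the number $M_k$ of pairs in the band is binomial. The bounds on $\Pr(S)$ in (4) put its mean between $2M$ and $M'/2$, where $M'=32M/a^4$. By the Chernoff bounds, $M\le M_k<M'$ except with probability $2e^{-M/4}\le\delta$. Given $M_k$ in this range, the queried data are i.i.d. from $Q$, so Lemma 1 applies with $M_k$ in place of $M$.

Set $K=\lfloor m/M'\rfloor$. Let $F$ be the first $k\le K$ at which $M_k\notin[M,M')$ or $\|v_k-v^*\|>r_k/2$, and set $F=K+1$ if there is none. All rounds before $F$ fit within the budget. Each subsequent round $k$, complete or not, moves the iterate by at most $2r_k$, so (6) still holds. Then (7) holds with $2\delta$ in place of $\delta$ and $M'$ in place of $M$, and Lemma 2 again gives (3). □
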